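# The Optimal Number of Data Accesses for Multi-Class Support Vector Machines with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy (DP), multi-class support vector machines (SVMs) have been compared by how often they read a sample. With $c$ classes, one-versus-one (OvO) and one-versus-rest (OvR) read it about $c$ times, while all-in-one SVMs read it once. These counts describe particular training procedures, and we ask which of them are unavoidable. For data with margin $\gamma$, we determine the minimax number of training mistakes per decision boundary up to logarithmic factors, for all three strategies and for both pure and approximate DP. OvO and OvR cost as much as $\min\{c,\gamma^{-2}\}$ accesses. An all-in-one SVM costs one access if its average boundary must be accurate, but it also costs $\min\{c,\gamma^{-2}\}$ accesses if every boundary must be accurate. The lower bounds hold for every private algorithm that outputs hyperplanes, and they lose no logarithmic factors.

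## 1 Introduction

Differential privacy [2] limits what a trained model reveals about any one sample. For binary SVMs [3, 4], its cost is well understood. If the data have margin $\gamma$, a private hyperplane can misclassify as few as $\tilde O(1/(\epsilon\gamma^2))$ samples, in any dimension [5].

A multi-class SVM has many boundaries, and each sample constrains several of them. Park, Choi and Lee [1] point out that OvO and OvR therefore divide the privacy budget among about $c$ binary problems. They propose all-in-one SVMs, which solve one joint problem with the full budget.

Composition, however, only gives an upper bound. A better algorithm might produce all the OvO boundaries at the price of one. Conversely, a joint problem might hide the same cost by sacrificing some of its boundaries. We therefore ask how many accesses each strategy needs when the training algorithm is arbitrary.

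The answer has three parts.

1. For OvO and OvR, composition is optimal up to $c\approx\gamma^{-2}$, including its dependence on $\delta$.
2. Beyond that point, further classes cost only logarithmic factors.
3. All-in-one SVMs achieve the price of one access for their average boundary. Their worst boundary costs as much as in OvO and OvR.

The main technical contribution is the lower bound. It shows that any collection of accurate boundaries reveals a constant fraction of a secret subspace, even though the algorithm can choose which part to reveal.

## 2 Backgrounds

Throughout, $0<\epsilon,\gamma\le1$, $0\le\delta\le1/e$, $n,c\ge2$ and $D=\gamma^{-2}$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log(ncD)$, but no dependence on $\epsilon$ or $\delta$.

### 2.1 Differential Privacy

A dataset $S$ consists of $n$ samples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in[c]$. Class sizes are arbitrary.

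**Definition 1** (Differential privacy). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one sample.

**Remark 1** (Composition [2, 6]). Let

$$\kappa(K)=\min\Big\{K,\sqrt{K\ln(1/\delta)}\Big\},$$

so that $\kappa(K)=K$ when $\delta=0$. An adaptive sequence of $K$ steps, each $(\epsilon_0,0)$-DP with $\epsilon_0=\epsilon/(2\kappa(K))$, is $(\epsilon,\delta)$-DP. If $\delta>0$ and $\epsilon_0=\epsilon/(2\sqrt{K\ln(1/\delta)})$, a step may also be a Gaussian mechanism whose $L_2$ sensitivity is at most $\epsilon_0$ times its standard deviation.

**Remark 2** (Group privacy [2]). For datasets that differ in $g$ samples, the inequality in Definition 1 holds with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.

**Remark 3** (Exponential mechanism [7]). Suppose $N$ candidates have fixed prior weights and a score of sensitivity $\Delta$. Sampling in proportion to prior weight times $\exp(\epsilon_0\,\mathrm{score}/(2\Delta))$ is $(\epsilon_0,0)$-DP. With equal prior weights, the sampled score is within $(2\Delta/\epsilon_0)\ln(N/\beta)$ of the best with probability at least $1-\beta$.

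### 2.2 Multi-class Support Vector Machine

A *task* is a map $\chi:[c]\to\{-1,0,1\}$. A model consists of affine *components* $x\mapsto\langle w,x\rangle+b$, which determine a *boundary* $f_\chi$ for each task.

- **OvO.** For each pair $k<l$ there is a task equal to $+1$ on $k$, $-1$ on $l$ and $0$ elsewhere. Each task has its own component.
- **OvR.** For each $k$ there is a task equal to $+1$ on $k$ and $-1$ elsewhere. Each task has its own component.
- **All-in-one.** The tasks are those of OvO. There are $c$ components $f_1,\dots,f_c$, and the boundary of the pair $(k,l)$ is $f_k-f_l$.

The number of mistakes of a boundary is

$$\mathrm{err}_\chi=\#\{i:\chi(y_i)\ne0,\ \chi(y_i)f_\chi(x_i)\le0\}.$$

A dataset is *$\gamma$-separable* for a strategy if some model, all of whose components have $\|w\|\le1$ and $|b|\le1$, satisfies $\chi(y_i)f_\chi(x_i)\ge\gamma$ whenever $\chi(y_i)\neq0$. Without privacy, the hard-margin SVM then makes no mistakes.

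## 3 Optimal Privacy Cost of Multi-Class SVMs

### 3.1 Motivation: Accesses That Cannot Be Avoided

We count mistakes per boundary. Any one boundary, trained alone, is a binary problem with cost $\tilde\Theta(D/\epsilon)$. Growth with $c$ thus measures the price of sharing samples between boundaries.

**Definition 2** (Minimax risk). For a given strategy, let

$$\mathcal R^{\max}=\inf_{\mathcal M}\sup_S\ \mathbb E\max_\chi\mathrm{err}_\chi,\qquad \mathcal R^{\rm avg}=\inf_{\mathcal M}\sup_S\ \mathbb E\operatorname*{avg}_\chi\mathrm{err}_\chi .$$

Here $S$ ranges over $\gamma$-separable datasets. The mechanism must be $(\epsilon,\delta)$-DP on all datasets, and its output may have any norm and any margin.

The worst-boundary criterion is in the spirit of M$^3$-SVM [8], which maximizes the smallest pairwise margin. A strategy has *$K$ effective accesses* if its risk is $\tilde\Theta(D\kappa(K)/\epsilon)$. This is the cost of a binary SVM whose budget is shared among $K$ problems. Theorems 1–3 establish Table 1.

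**Table 1:** Accesses per sample, under the hypotheses of Theorem 3.

| Method | Counted in [1] | Effective, average boundary | Effective, worst boundary |
|---|---|---|---|
| OvO | $c-1$ | $\min\{c,\gamma^{-2}\}$ | $\min\{c,\gamma^{-2}\}$ |
| OvR | $c$ | $\min\{c,\gamma^{-2}\}$ | $\min\{c,\gamma^{-2}\}$ |
| All-in-one | $1$ | $1$ | $\min\{c,\gamma^{-2}\}$ |

### 3.2 Emptiness Sketch for Many Classes

We first make the problem finite, as in [5, 9]. Let $\Pi$ be a $d'\times(d+1)$ matrix with independent $N(0,1/d')$ entries, where $d'=\lceil CD\ln(nc)\rceil$ for a large constant $C$. Let $\mathcal N$ be a smallest $\gamma/64$-net of the ball of radius 2 in $\mathbb R^{d'}$, contained in that ball. Write $\hat x=\Pi(x,1)$, and let $\bar x\in\mathcal N$ be nearest to $\hat x$.

A *net model* has components $x\mapsto\langle v,\hat x\rangle$ with $v\in\mathcal N$. Its boundaries are $\langle v_\chi,\hat x\rangle$ with $v_\chi\in\mathcal N\cup(\mathcal N-\mathcal N)$. On the universe $X=\mathcal N\times[c]$, let $Q$ be the family of all *violation sets*

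$$H_{\chi,v_\chi}=\{(\bar x,y):\chi(y)\ne0,\ \chi(y)\langle v_\chi,\bar x\rangle\le\gamma/2\}.$$

For $H\subseteq X$, let $S(H)$ be the number of indices $i$ with $(\bar x_i,y_i)\in H$.

**Lemma 1** (Discretization). *We have $\ln|X|,\ln|Q|=\tilde O(D)$. If $S$ is $\gamma$-separable, the following hold with probability at least $1-1/n$.*

*(a) Every net model has $\mathrm{err}_\chi\le S(H_{\chi,v_\chi})$ for all $\chi$.*

*(b) Some net model has $S(H_{\chi,v_\chi})=0$ for all $\chi$.*

*(c) All $\|\hat x_i\|\le2$, and the model in (b) has $\chi(y_i)\langle v_\chi,\hat x_i\rangle\ge\gamma/2$ whenever $\chi(y_i)\ne0$.*

It now suffices to learn which violation sets are nearly empty. We adapt the peeling scheme of PREM [11], a relative-error form of private multiplicative weights [10]. Drawing each batch of updates with a single exponential mechanism lets us include $\delta=0$.

**Definition 3** (Emptiness sketch). Set

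$$T=\lceil16(1+\ln|X|)\rceil,\quad J=\lceil\log_2n\rceil,\quad K=TJ,\quad\epsilon_0=\frac{\epsilon}{2\kappa(K)},\quad\tau=\frac{10}{\epsilon_0}\ln(6|Q|Kn).$$

Let $X_0=X$ and $n_j=\max\{2^{-j}n,8\tau\}$. Phase $j=0,\dots,J-1$ starts with weights $\nu\equiv n_j/|X|$ on $X_j$ and runs $T$ rounds of the following form.

1. A *list* consists of $\ell\ge0$ distinct sets $H_1,\dots,H_\ell\in Q$ with signs $\varsigma_i=\pm1$. Its cells are $C_i=(X_j\cap H_i)\setminus\bigcup_{k<i}H_k$, and its score is
$$\sum_{\varsigma_i=1}\big(S(C_i)-4\nu(C_i)\big)+\sum_{\varsigma_i=-1}\big(\nu(C_i)-4S(C_i)\big).$$
Draw a list with probability proportional to $(4|Q|)^{-\ell}\exp(\epsilon_0\,\mathrm{score}/10)$.
2. Let $U=X_j\setminus\bigcup_iH_i$. Mark every $H\in Q$ with $\nu(H\cap U)>\tau$.
3. Multiply $\nu$ by $e^{\varsigma_i}$ on each $C_i$.

The set $X_{j+1}$ consists of the points of $X_j$ that belonged to $U$ in fewer than $T/2$ rounds of the phase. The output is the family of sets that were never marked.

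**Lemma 2** (Guarantee of the sketch). *The sketch is $(\epsilon,\delta)$-DP. With probability at least $1-1/n$, every $H\in Q$ with $S(H)=0$ is unmarked, and every unmarked $H$ has $S(H)\le(10J+8)\tau$.*

The sketch reads the data $K=\tilde O(D)$ times, and all boundaries follow by post-processing.

**Theorem 1** (Upper bound for many classes). *Each of the three strategies has $\mathcal R^{\max}=\tilde O(D\kappa(D)/\epsilon)$.*

### 3.3 Worst-Pair Perceptron for Few Classes

When $c\le D$, OvO and OvR can train their boundaries separately. An all-in-one model cannot, because its boundaries must be differences of $c$ functions. We use a private perceptron [12] that repairs one bad pair at a time, so that each step adds noise to only two components.

**Definition 4** (Worst-pair perceptron). For $\delta>0$, set

$$T=\lceil640cD\rceil,\quad K=2T\lceil\log_2n\rceil+1,\quad\epsilon_0=\frac{\epsilon}{2\sqrt{K\ln(1/\delta)}},\quad\tau=\big\lceil8\sqrt{d'}/\epsilon_0\big\rceil.$$

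A run keeps components $\langle v_k,\hat x\rangle$, starts from $v_1=\dots=v_c=0$, and repeats the following $T$ times.

1. Select a pair $\chi=(k,l)$ by the exponential mechanism with score $\mathrm{err}_\chi$.
2. Sum the vectors $\chi(y_i)\hat x_i$, each clipped to norm 2, over the mistakes of this pair. Divide by $\max\{\tau,\mathrm{err}_\chi\}$ to obtain $\mu$.
3. Draw $\zeta\sim N(0,I/d')$. Add $\mu+\zeta$ to $v_k$ and subtract it from $v_l$.

Make $\lceil\log_2n\rceil$ independent runs. Among the iterates examined in step 1, select one by the exponential mechanism with score $-\max_\chi\mathrm{err}_\chi$.

**Theorem 2** (Upper bound for few classes). *Each of the three strategies has $\mathcal R^{\max}=\tilde O(D\kappa(c)/\epsilon)$. The all-in-one strategy also has $\mathcal R^{\rm avg}=\tilde O(D/\epsilon)$. Both bounds hold for every $c$.*

### 3.4 Lower Bounds for All Private Algorithms

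In the hard instance, one class is a cloud close to a secret subspace. The other classes are probes placed just off that subspace. A boundary between the cloud and a probe must then be nearly parallel to the subspace.

Fix $L=130\cdot88^2$ and $\sigma=1/(20L^2)$. With absolute constants $a_0,a_1,C_0$ specified in Appendix B.3, set

$$p=\lfloor a_0D\rfloor,\qquad q=\min\{\lfloor c/2\rfloor,\lfloor p/16\rfloor\},\qquad\lambda=\min\{\tfrac18\ln(1/\delta),\,a_1q\},$$

$$g=\lceil\lambda/\epsilon\rceil,\qquad m=\Big\lfloor\frac{p\sqrt{q/\lambda}}{35L^2}\Big\rfloor,\qquad R=(C_0+2)\sqrt p .$$

Definition 5 and Lemmas 3–5 assume $\lambda\ge1$ and $\delta\le\epsilon^2/D$.

**Definition 5** (Block). Let $\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and zero elsewhere. The secret $A\in\mathbb R^{q\times p}$ is drawn so that $\sqrt pA$ has independent entries with density $\varphi$. The *cloud* consists of $g$ copies of each of the points

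$$(u_i,z_i)=(u_i,\ Au_i+\sigma\xi_i),\qquad i\in[m].$$

Here $u_i$ is uniform on $\{\pm1\}^p$, the coordinates of $\xi_i\in\mathbb R^q$ have density $\varphi$, and all draws are independent.

For $j\in[q]$, *probe* $j$ consists of a fixed number, at least $gm$, of copies of one point. This point is $(0,4\sigma e_j)$ in a *pairwise block* and $(0,2\sigma(e_j+e_q))$ in an *OvR block*.

A *block mechanism* is an $(\epsilon,\delta)$-DP mechanism that receives these points, divided by $R$ and projected onto the unit ball. It returns affine functions $\mathsf O=(h_1,\dots,h_q)$, which we write in unscaled coordinates as

$$h_j(u,z)=\langle v_j,u\rangle+\langle s_j,z\rangle-b_j .$$

The function $h_j$ should be positive on probe $j$ and negative on the cloud. In an OvR block it should also be negative on the other probes.

Write $s_{jj}$ for the $j$-th coordinate of $s_j$. We say that $j$ *fits* a matrix $B$ if

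$$s_{jj}>0,\qquad\|s_j\|\le22s_{jj},\qquad\|v_j+B^\top s_j\|\le8\sigma s_{jj}.$$

Let $\mathcal B(\mathsf O)$ be the set of matrices that at least $3q/4$ indices fit.

**Lemma 3** (Accurate boundaries fit the secret). *There is an event $\mathcal G$ of probability at least $0.98$, determined by $A$ and the cloud, on which the following hold. All points have norm at most $R$. Whenever $h_j$ makes fewer than $gm/16$ mistakes, $j$ fits $A$.*

The algorithm chooses the vectors $s_j$, so it need not estimate any prescribed row of $A$. Even so, $\mathcal B(\mathsf O)$ is thin in the nuclear norm $\|\cdot\|_*$.

**Lemma 4** (Thinness). *If $A,B\in\mathcal B(\mathsf O)$ and all $q$ singular values of $E\in\mathbb R^{q\times p}$ are at least $L\sigma/2$, then $\|A+E-B\|_*\ge\sigma q$.*

On the other hand, a private output cannot tell $A$ from a small perturbation of it.

**Lemma 5** (Privacy hides perturbations). *Let $\Psi_o(B)$ be bounded, jointly measurable in $(o,B)$, and 1-Lipschitz in $B$ for the nuclear norm. Let $G$ be an independent standard Gaussian $q\times p$ matrix, and let $t=L\sigma/\sqrt p$. Every block mechanism satisfies*

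$$\mathbb E\,\Psi_{\mathsf O}(A+tG)-\mathbb E\,\Psi_{\mathsf O}(A)\le0.3\,\sigma q .$$

Applying Lemma 5 to the distance from $\mathcal B(\mathsf O)$ shows that many boundaries must fail.

**Theorem 3** (Lower bound). *Let $\Lambda=D\kappa(\min\{c,D\})/\epsilon$. Suppose that $D$ exceeds an absolute constant, $0\le\delta\le\epsilon^2/D$, $d\ge cD$ and $n\ge c^2\Lambda$. Then OvO and OvR have $\mathcal R^{\rm avg}=\Omega(\Lambda)$. The all-in-one strategy has $\mathcal R^{\max}=\Omega(\Lambda)$ and $\mathcal R^{\rm avg}=\Omega(D/\epsilon)$.*

Since $\mathcal R^{\rm avg}\le\mathcal R^{\max}$, this completes Table 1. The difficulty does not come from class imbalance. A single block has dimension at most $D$, and its classes can all have the same size $gm=\Theta(\Lambda)$. All proofs are in Appendix B.

## 4 Related Works

Private binary SVMs go back to [3, 4], and dimension-free rates for one linear model appear in [5, 13]. Composing such learners gives the OvO and OvR cases of Theorem 2. We know of no earlier lower bound for multi-class SVM boundaries that exceeds the binary one.

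Bun, Nissim and Stemmer [14] studied learning $k$ concepts from shared samples. The idea that sanitizing once caps the dependence on $k$ is theirs. Their realizable lower bound under approximate DP is $\tilde\Omega(k^{1/3})$, for thresholds. Theorem 3 shows that for margin classifiers the full composition factor multiplies the cost of one task. Upper bounds for many convex problems and many regressions appear in [15, 16]. For $\delta>0$, PREM [11] can replace our sketch, at the cost of further powers of $\log(1/\delta)$.

Lemma 5 builds on fingerprinting [17] in its score form [18]. Repeating samples to obtain the dependence on $\delta$ is due to Steinke and Ullman [19]. The closest lower bound is Narayanan's $\tilde\Omega(d^{3/2})$ for estimating a covariance matrix in spectral norm [20]. That problem requires an estimate of the whole matrix, whereas ours requires only some separating hyperplanes.

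## 5 Conclusion

For data with margin $\gamma$, OvO and OvR need $\min\{c,\gamma^{-2}\}$ effective accesses. The single access of all-in-one SVMs is a real advantage for the average boundary, and it disappears for the worst boundary.

**Limitation and Social Impact:** The results concern affine boundaries, and each strategy is evaluated on data that it can separate. Several boundaries may fail on the same sample, so our bounds do not determine the total error after voting. The sketch is not efficient, and we do not know whether a polynomial-time algorithm can attain Theorem 1. The constants are far from practical, and we report no experiments. The gap between the two criteria suggests that private classifiers should be evaluated on individual class pairs as well as on average.

## A Notations

| Symbol | Meaning |
|---|---|
| $D$, $\kappa(K)$ | $\gamma^{-2}$, and the composition factor for $K$ accesses |
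| $\chi$, $\mathrm{err}_\chi$ | a task, and the mistakes of its boundary |
| $X$, $Q$ | finite universe, and the family of violation sets |
| $q\times p$ | shape of the secret $A$ |
| $m$, $g$ | number of cloud draws, and copies of each |
| $\Vert\cdot\Vert_{\rm op}$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | operator, Frobenius and nuclear norms |

## B Proofs

Since $\mathrm{err}_\chi\le n$, a failure probability of $O(1/n)$ adds only $O(1)$ to either risk.

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** The size bounds follow from $|\mathcal N|\le(1+256/\gamma)^{d'}$.

Consider the vectors $(x_i,1)$ and the components $(w,b)$ of a separating model. There are at most $n+c^2$ of them, each of norm at most $\sqrt2$. By the Johnson–Lindenstrauss lemma [21], with probability at least $1-1/n$ the map $\Pi$ changes their inner products and squared norms by at most $\gamma/32$. In particular, all images have norm at most 2.

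Rounding a projected component to $\mathcal N$ changes its value at $\hat x_i$ by at most another $\gamma/32$. A boundary involves at most two components, so the rounded model has margin at least $7\gamma/8$ on the points $\hat x_i$. This proves (c).

Every net model has $\|v_\chi\|\le4$, and hence $|\langle v_\chi,\hat x_i-\bar x_i\rangle|\le\gamma/16$. This gives (a) and (b). ∎

**Proof of Lemma 2.** The cells of a list are disjoint, so each sample contributes $1$, $0$ or $-4$ to its score. The sensitivity is therefore at most 5, and privacy follows from Remarks 3 and 1.

*One round.* There are at most $(2|Q|)^\ell$ lists of length $\ell$, so the prior weights sum to at most 2. The empty list has prior weight 1 and score 0. Hence the sampled score is below $-\tau$ with probability at most $2e^{-\epsilon_0\tau/10}$.

Call a list *extendable* if appending some signed set raises its score by more than $\tau$. That set must be new, since a repeated set has an empty cell. Assign one such extension to each extendable list. This assignment is injective, and it multiplies the sampling weight by at least $e^{\epsilon_0\tau/10}/(4|Q|)$. An extendable list is therefore drawn with probability at most $4|Q|e^{-\epsilon_0\tau/10}$.

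These two probabilities sum to at most $1/(Kn)$. With probability at least $1-1/n$, every round thus has score at least $-\tau$ and satisfies, for all $H\in Q$,

$$S(H\cap U)\le4\nu(H\cap U)+\tau,\qquad\nu(H\cap U)\le4S(H\cap U)+\tau.\tag{1}$$

We assume this event from now on.

*One phase.* We prove $S(X_j)\le n_j$ by induction, the case $j=0$ being clear. With $0\ln0=0$, consider

$$\Phi=\sum_{x\in X_j}\Big(S(x)\ln\frac{S(x)}{\nu(x)}-S(x)+\nu(x)\Big)\ge0 .$$

At the start of phase $j$, we have $\Phi\le n_j(1+\ln|X|)\le Tn_j/16$.

Updating a positive cell $C$ lowers $\Phi$ by $S(C)-(e-1)\nu(C)$. Updating a negative cell lowers it by $(1-1/e)\nu(C)-S(C)$. In both cases, the decrease is at least half the score of the cell plus $S(C)/2$.

Let $U_1,\dots,U_T$ be the sets $U$ of the phase. Summing over cells and rounds gives

$$\sum_{t=1}^TS(X_j\setminus U_t)\le T(n_j/8+\tau).$$

Each point of $X_{j+1}$ is counted more than $T/2$ times on the left. Therefore

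$$S(X_{j+1})\le n_j/4+2\tau\le n_j/2\le n_{j+1}.$$

This completes the induction and gives $S(X_J)\le8\tau$.

*The output.* If $S(H)=0$, then (1) shows that $H$ is never marked. If $H$ is never marked, then (1) gives $S(H\cap U_t)\le5\tau$ in every round. Each point of $X_j\setminus X_{j+1}$ lies in at least $T/2$ of the sets $U_t$, so $S(H\cap(X_j\setminus X_{j+1}))\le10\tau$. Summing over $j$ and adding $S(X_J)$ finishes the proof. ∎

**Proof of Theorem 1.** Run the sketch. Output a net model whose violation sets are all unmarked, or the zero model if none exists. By Lemmas 1 and 2, with probability at least $1-2/n$ such a model exists and satisfies

$$\max_\chi\mathrm{err}_\chi\le(10J+8)\tau=\tilde O(D\kappa(K)/\epsilon).$$

Finally, $K=\tilde O(D)$, and $\kappa(aD)\le a\kappa(D)$ for $a\ge1$. ∎

### B.2 Proof of Theorem 2

The accuracy statements below are made on the event of Lemma 1.

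*OvO and OvR.* For each task, select $v\in\mathcal N$ by the exponential mechanism with score $-S(H_{\chi,v})$. Replacing one sample affects at most $2c$ tasks, so $\epsilon_0=\epsilon/(2\kappa(2c))$ suffices. Remark 3 bounds all errors by $\tilde O(D/\epsilon_0)$.

*All-in-one, by one selection.* Apply the exponential mechanism with budget $\epsilon$ to the $|\mathcal N|^c$ net models. The score $-\max_\chi S(H_{\chi,v_\chi})$ has sensitivity 1, which gives $\mathcal R^{\max}=\tilde O(cD/\epsilon)$. The score $-\operatorname{avg}_\chi S(H_{\chi,v_\chi})$ has sensitivity at most $(c-1)/\binom c2=2/c$, which gives $\mathcal R^{\rm avg}=\tilde O(D/\epsilon)$.

*All-in-one, by the perceptron.* It remains to prove the bound $\tilde O(D\sqrt{c\ln(1/\delta)}/\epsilon)$ for $\delta>0$. Adding or removing one vector in step 2 changes $\mu$ by at most $4/\tau$. Its sensitivity is thus at most $8/\tau\le\epsilon_0/\sqrt{d'}$. Both selection scores have sensitivity 1, so Remark 1 gives privacy.

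Let $V_t$ be the matrix of components after $t$ steps of a run. Let $V^*$ be the model in Lemma 1(c), so that $\|V^*\|_F\le2\sqrt c$.

Since $\mu$ is formed from mistakes, $\langle v_k-v_l,\mu\rangle\le0$. Also, $\zeta$ is centered and $\mathbb E\|\mu+\zeta\|^2\le5$. Hence $\mathbb E\|V_T\|_F^2\le10T$.

Let $I_t$ indicate that the pair selected in step $t$ has at least $\tau$ mistakes. Then $\langle v_k^*-v_l^*,\mu\rangle\ge I_t\gamma/2$, and so

$$\frac\gamma2\sum_t\mathbb EI_t\le\mathbb E\langle V^*,V_T\rangle\le2\sqrt{10cT}\le\frac{\gamma T}4 .$$

A run therefore contains a step with $I_t=0$ with probability at least $1/2$. Some run contains such a step with probability at least $1-1/n$.

With probability at least $1-1/n$, all selections are within $\tau_1=(2/\epsilon_0)\ln(c^2K^2n)$ of optimal. The iterate examined in a step with $I_t=0$ then has worst error at most $\tau+\tau_1$. The output has worst error at most

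$$\tau+2\tau_1=\tilde O\big(\sqrt D\cdot\sqrt{cD\ln(1/\delta)}/\epsilon\big).\qquad∎$$

### B.3 Proof of Theorem 3

We use three standard facts [21], for $1\le q\le p/16$ and absolute constants $C_0,C_1\ge1$.

- **(F1)** A $q\times p$ matrix with independent centered entries bounded by $p^{-1/2}$ has operator norm at most $C_0$ with probability at least $0.99$.
- **(F2)** Take at least $C_1p$ independent samples from any distribution on $\mathbb R^{p+q}$. With probability at least $0.99$, the empirical and true masses of every closed halfspace differ by at most $1/32$.
- **(F3)** For $p$ above an absolute constant, a standard Gaussian $q\times p$ matrix has all singular values at least $\sqrt p/2$ with probability at least $0.99$.

Set $a_0=\big(\sigma/(54(C_0+2))\big)^2$ and $a_1=\big(35L^2(C_1+1)\big)^{-2}$. Then $\sigma/(6R)\ge9\gamma$ and $m\ge C_1p$.

The density $\varphi$ is continuously differentiable on $\mathbb R$, with second moment $1/7$ and fourth moment $1/21$. The function $\psi(t)=-\varphi'(t)/\varphi(t)=4t/(1-t^2)$ satisfies $\int\psi^2\varphi=10$. We apply $\psi$ entrywise to vectors and matrices.

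**Proof of Lemma 3.** Let $\mathcal G$ be the event that $\|A\|_{\rm op}\le C_0$ and that (F2) holds for the cloud distribution given $A$. On $\mathcal G$, cloud points have norm at most $\sqrt p+C_0\sqrt p+\sigma\sqrt q\le R$. Probes have norm at most $4\sigma\le R$.

Suppose that $h_j$ makes fewer than $gm/16$ mistakes. Then it is correct on every probe in its task, and we claim that

$$b_j<4\sigma s_{jj}.\tag{2}$$

In a pairwise block, and for $j=q$ in an OvR block, this says that $h_j$ is positive on probe $j$. Otherwise, probes $j$ and $q$ give $b_j<2\sigma(s_{jj}+s_{jq})$ and $4\sigma s_{jq}<b_j$, which together imply (2).

Fix $A$ and $h_j$. On a fresh cloud point, $h_j+b_j$ equals

$$Y=\langle v_j+A^\top s_j,u\rangle+\sigma\langle s_j,\xi\rangle .$$

This is a sum of independent symmetric variables with kurtosis at most 3, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\frac12\sqrt{\mathbb EY^2}]\ge3/32$.

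If $b_j\le\frac12\sqrt{\mathbb EY^2}$, then (F2) would give $h_j\ge0$ on at least $m/16$ cloud draws, which is $gm/16$ mistakes. Hence, by (2),

$$\sqrt{\|v_j+A^\top s_j\|^2+\sigma^2\|s_j\|^2/7}=\sqrt{\mathbb EY^2}<2b_j<8\sigma s_{jj}.$$

Since $8\sqrt7<22$, the index $j$ fits $A$. ∎

**Proof of Lemma 4.** At least $q/2$ indices fit both $A$ and $B$. Let $\Gamma$ be the $q\times q$ matrix whose $j$-th row is $s_j^\top/s_{jj}$ for these indices and zero otherwise. Then

$$\operatorname{tr}\Gamma\ge q/2,\qquad\|\Gamma\|_F\le22\sqrt q,\qquad\|\Gamma(B-A)\|_F\le16\sigma\sqrt q .$$

Suppose that $\Gamma$ has $k$ singular values of size at least $1/4$. Then $q/2\le\|\Gamma\|_*\le q/4+22\sqrt{kq}$, so $k\ge q/88^2$.

Let $P$ project onto the corresponding right singular vectors. Since $\Gamma^\top\Gamma\succeq P/16$,

$$\|P(B-A)\|_*\le\sqrt q\cdot4\|\Gamma(B-A)\|_F\le64\sigma q .$$

Since $EE^\top\succeq(L\sigma/2)^2I$, we also have $\|PE\|_*\ge kL\sigma/2\ge65\sigma q$. Therefore

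$$\|A+E-B\|_*\ge\|PE\|_*-\|P(B-A)\|_*\ge\sigma q.\qquad∎$$

**Proof of Lemma 5.** For $s>0$, let $\Psi_{o,s}(B)=\mathbb E_G\Psi_o(B+\sqrt sG)$. This function is smooth and 1-Lipschitz for the nuclear norm, so its gradient has operator norm at most 1. It solves the heat equation, and its Laplacian is at most $s^{-1/2}\mathbb E\|G\|_*$ in absolute value. By Fubini's theorem,

$$\mathbb E\,\Psi_{\mathsf O}(A+tG)-\mathbb E\,\Psi_{\mathsf O}(A)=\frac12\int_0^{t^2}\mathbb E\,\Delta\Psi_{\mathsf O,s}(A)\,ds.\tag{3}$$

Fix $s$ and put $M_o=\nabla\Psi_{o,s}(A)$. Given $u_1,\dots,u_m$, the joint density of $(A,z_1,\dots,z_m)$ is proportional to

$$\prod_{j,k}\varphi(\sqrt pA_{jk})\prod_{i,j}\varphi\big((z_i-Au_i)_j/\sigma\big).$$

As a function of $A$, it is continuously differentiable and compactly supported, and its gradient vanishes wherever it does. Given the cloud, $\mathsf O$ is independent of $A$. We integrate by parts in $A$, with the cloud and the output held fixed, and obtain

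$$\mathbb E\,\Delta\Psi_{\mathsf O,s}(A)=\sqrt p\,\mathbb E\langle M_{\mathsf O},\psi(\sqrt pA)\rangle-\frac1\sigma\sum_{i=1}^m\mathbb E\,\psi(\xi_i)^\top M_{\mathsf O}u_i.\tag{4}$$

Since $\|M_{\mathsf O}\|_F\le\sqrt q$, the first term is at most $\sqrt p\cdot\sqrt q\cdot\sqrt{10qp}\le4qp$.

For the $i$-th summand, condition on $A$, $\xi_i$ and the other cloud draws. Put

$$Z(o,u)=-\psi(\xi_i)^\top M_ou/\|\psi(\xi_i)\|,\qquad\text{so that }|Z|\le\sqrt p .$$

Let $\mathsf O'$ be the output when the $g$ copies of draw $i$ are replaced by the origin. It is independent of $u_i$, so Hoeffding's inequality gives $\Pr[Z(\mathsf O',u_i)>a]\le e^{-a^2/2}$ for $a\ge0$.

We have $g\epsilon\le2\lambda$ and $ge^{g\epsilon}\delta\le e^{4\lambda}\delta/\epsilon\le\sqrt\delta/\epsilon\le D^{-1/2}$. Applying Remark 2 for each value of $u_i$ and averaging gives

$$\Pr[Z(\mathsf O,u_i)>a]\le\min\{1,e^{2\lambda-a^2/2}\}+D^{-1/2}.$$

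Integration over $a\in[0,\sqrt p]$ yields $\mathbb EZ(\mathsf O,u_i)\le2\sqrt\lambda+\sqrt{\pi/2}+1\le4.3\sqrt\lambda$.

Since $\mathbb E\|\psi(\xi_i)\|\le\sqrt{10q}$, expression (4) is at most $4qp+14m\sqrt{q\lambda}/\sigma$. By the choices of $t$, $\sigma$ and $m$, expression (3) is then at most

$$2L^2\sigma^2q+7L^2\sigma m\sqrt{q\lambda}/p\le0.1\,\sigma q+0.2\,\sigma q.\qquad∎$$

**Proof of Theorem 3.**

*Step 1: every strategy has $\mathcal R^{\rm avg}=\Omega(D/\epsilon)$.* Let $m_0=\lfloor D/8\rfloor-1$ and $g_0=\lceil1/\epsilon\rceil$. Arrange $cm_0$ standard basis vectors in $m_0$ rows, and label each row by an independent uniform permutation of $[c]$. Take $g_0$ copies of each vector. Fill the dataset with copies of one further basis vector, labelled 1.

Let $\mathbf 1_k$ be the sum of the basis vectors labelled $k$. The functions

$$f_k(x)=\frac{\langle\mathbf 1_k,x\rangle-1/2}{\sqrt{2(m_0+1)}}$$

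and their differences show that the data are $\gamma$-separable for all three strategies.

Fix a task, two labels on opposite sides of it, and a row. Let $\pi$ be the probability that the boundary is correct on both corresponding points. Swapping their labels preserves the law of the data, changes $2g_0$ samples, and turns correct answers into mistakes. Remark 2 gives $\pi\le e^4(1-\pi)+1/2$ for large $D$. Hence $1-\pi=\Omega(1)$, and every task has expected error $\Omega(g_0m_0)=\Omega(D/\epsilon)$.

This proves the whole theorem if $\lfloor c/2\rfloor<1/a_1$, because then $\Lambda=O(D/\epsilon)$. Otherwise, for large $D$ we have $\lambda\ge1$ and $q=\Theta(\min\{c,D\})$. It follows that $gm=\Theta(p\sqrt{q\lambda}/\epsilon)=\Theta(\Lambda)$, and also that $gm\le\Lambda$.

*Step 2: one block is hard.* Define

$$\Psi_o(B)=\min\Big\{\sigma q,\ \inf_{B'\in\mathcal B(o)}\|B-B'\|_*\Big\},$$

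with $\inf\emptyset=\infty$. This function is semialgebraic, hence measurable, and it satisfies the other hypotheses of Lemma 5.

Suppose that $\Pr[A\in\mathcal B(\mathsf O)]\ge3/4$. Then $\mathbb E\Psi_{\mathsf O}(A)\le\sigma q/4$. By Lemma 4 and (F3), $\mathbb E\Psi_{\mathsf O}(A+tG)\ge0.99\cdot\frac34\sigma q$. The difference exceeds $0.3\sigma q$, which contradicts Lemma 5.

So with probability at least $0.23$, the event $\mathcal G$ holds and more than $q/4$ indices fail to fit $A$. By Lemma 3, every block mechanism satisfies

$$\mathbb E\Big[\frac1q\sum_{j=1}^q(\text{mistakes of }h_j)\ \Big|\ \mathcal G\Big]\ge\frac{0.23}{64}\,gm=\Omega(\Lambda).\tag{5}$$

*Step 3: one block is separable.* Give the probes the labels $1,\dots,q$ and the cloud the label $c$. Let $\phi_j(u,z)=(z-Au)_j$. The rows of $A$ have norm at most 1, so $\|\nabla\phi_j\|\le\sqrt2$. On the cloud, $|\phi_j|\le\sigma$.

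- For a pairwise block, take the all-in-one components $f_j=\phi_j-2\sigma$ and $f_c=0$. Their differences serve as OvO components.
- For an OvR block, take $f_j=\phi_j-\frac32\sigma$ for $j<q$, together with $f_q=\phi_q-3\sigma$ and $f_c=\frac32\sigma-\phi_q$.

Unused labels receive the constant $-\sigma$. All boundaries have gradient norm at most 3 and separate their tasks with margin at least $\sigma/2$. On $\mathcal G$, divide the points by $R$ and the functions by $3R$. This gives $\|w\|,|b|\le1$ and margin $\sigma/(6R)\ge9\gamma$.

Now take one pairwise block conditioned on $\mathcal G$, filled to $n$ samples with copies of a probe. An all-in-one mechanism yields the block mechanism $h_j=f_j-f_c$. By (5), its risk satisfies $\mathcal R^{\max}=\Omega(\Lambda)$.

*Step 4: many blocks.* For the average risks, we draw independent blocks, each conditioned on $\mathcal G$. A scaled point $x$ becomes the feature vector $(x,\theta)/2$, where $\theta$ is a tag for its block. We again fill up with copies of a probe. Below, $f$ denotes a rescaled separator from Step 3, so $|f|\le2$ on the unit ball.

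For OvR, use $\lfloor c/(q+1)\rfloor$ OvR blocks with disjoint labels, and give block $\alpha$ the tag $e_\alpha$. A label in block $\alpha$ is separated from the rest by

$$\big(f(x)+3(\theta_\alpha-1)\big)/9 .$$

For OvO, form $\lfloor c/2\rfloor$ groups of one cloud label each, and $\lfloor c/(2q)\rfloor$ groups of $q$ probe labels each. For every probe group $\alpha$ and cloud group $\beta$, include one pairwise block with those labels and the tag $e_\alpha+e_\beta$. Two labels from any distinct groups $\alpha,\beta$ share at most one block. They are separated by

$$\big(f(x)+3(\theta_\alpha-\theta_\beta)\big)/9,$$

where $f$ is their separator in the shared block, or $0$ if there is none. Probe labels $j,l$ in the same group are separated in all blocks by $z_j-z_l$, rescaled in the same way.

In both constructions, a task that has an empty side is separated by a constant. All the separators have $\|w\|,|b|\le1$ and margin at least $\gamma$. The dimension is at most $p+q+c\le cD$, and at most $c^2\Lambda$ samples are needed.

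Finally, fix all blocks but one. Restricting the $q$ relevant boundaries to the affine subspace with that block's tag gives a block mechanism, so (5) applies. Different blocks account for different tasks, and together they account for a constant fraction of all tasks. Hence $\mathcal R^{\rm avg}=\Omega(\Lambda)$ for both OvO and OvR. ∎
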